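# Superadditivity Can Trap a Harvest-and-Jam Attacker: Limits of Structural Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far structural knowledge can be exploited by an energy-harvesting jammer that learns to attack a remote estimator. Zhong, Li, Quevedo and Shi enforce monotonicity and superadditivity of the Q-factor by a primal-dual update, and state that it converges almost surely. We construct single-sensor instances of their model in which the optimal Q-factor satisfies every constraint strictly, yet the update has a second attractor. Its policy adds an arbitrarily small fraction of the estimation error that the optimal attack adds. The attractor exists under synchronous sampling and under online sampling with per-pair step sizes. In the synchronous case, almost sure convergence fails from every initial condition. We then characterize the memoryless, table-wise corrections that create no false fixed point in any finite unichain Markov decision process whose optimal Q-factor is strictly feasible. They may use monotonicity, but none can use superadditivity to change the state values of a monotone table.

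**Key words:** Energy harvesting, jamming, Markov decision process, Q-learning, superadditivity.

## 1 Introduction

Remote estimators in cyber-physical systems depend on wireless links and are therefore exposed to jamming. Their security is commonly assessed by computing the most harmful attack. Zhong, Li, Quevedo and Shi [1] do this for a jammer that harvests its energy, using a Markov decision process (MDP). For unknown channel statistics, they add Lagrange multipliers to the Q-learning algorithm of [2]. The multipliers force the Q-factor to be monotone in the holding time and superadditive in holding time and power.

Primal-dual enforcement of such constraints goes back to Djonin and Krishnamurthy [3]; see also [4, Section 3.1.2]. Wu et al. [5] applied it to sensor scheduling. For monotonicity alone, convergent projection methods were given in [6,7]. In a different setting, function approximation is known to cause divergence or convergence to poor policies [8,9,10], and difficulties remain when the features represent the optimal Q-factor exactly [11].

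These negative results restrict the Q-factor to a low-dimensional family. The structural update keeps the full table, and its constraints can be true with room to spare. The arguments in [1,4] treat true constraints as harmless. We know of no earlier counterexample, nor of a criterion for when they are harmless. Our contributions are as follows.

(1) *False Attractor*: In the model of [1], with one sensor and a battery of size two, the structural update can converge to a wrong Q-factor although the optimal one is strictly feasible (**Proposition 3** and **Theorem 4**). The error added by the attack drops by an arbitrarily large factor. This holds for two sampling schemes whose mean dynamics are those analyzed in [1].

(2) *Exact Limit*: For any open, shift-invariant constraint set, we determine which memoryless table-wise corrections preserve uniqueness of the fixed point over all finite unichain MDPs that satisfy the constraint (**Theorem 9**).

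(3) *Monotonicity versus Superadditivity*: Adding superadditivity to monotonicity does not widen the range of permitted state values (**Corollary 10**). For every fixed positive weighting, the primal-dual rest points pass this test with monotonicity alone and fail it with superadditivity.

*Notations*: Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, $e_i$ is a unit vector, and $\mathbb I\{\cdot\}$ is an indicator. A matrix is Hurwitz if its eigenvalues have negative real parts. An MDP is unichain if every stationary policy has a single recurrent class.

## 2 Problem Setup

### 2.1 Remote State Estimation under Attack

We recall the model of [1] for one sensor. The process has matrices $(A,C)$ and noise covariances $(W,V)$. The local Kalman filter has steady-state error covariance $\bar P$. Put
$$h(X)=AXA^T+W,\qquad c_j=\operatorname{Tr}h^j(\bar P)-\operatorname{Tr}\bar P .$$

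The state $\phi=(b,E,H,G,\tau)$ consists of the battery level, the harvested energy, the gains of the sensor and attacker links, and the holding time. The components $E,H,G$ are independent Markov chains. The attacker chooses an integer power $0\le a\le\min\{b,p_{\max}\}$, and the battery moves to
$$b'=\min\{b-a+\lfloor E\rfloor,\,b_{\max}\}.$$
The packet is lost with probability $\ell=1-f(H/(Ga+\sigma^2))$, where $f$ is non-decreasing. The holding time, truncated at $L$, becomes $\tau^+=\min\{\tau+1,L\}$ after a loss and $0$ otherwise. The reward is $r(\phi,a)=\operatorname{Tr}\bar P+\ell\,c_{\tau+1}$.

Let $P$ be the transition matrix from state-action pairs to states, and define
$$(MQ)(\phi)=\max_aQ(\phi,a),\qquad FQ=r+PMQ .$$
In a unichain MDP, the Bellman equation $FQ^*=Q^*+J^*\mathbf 1$ determines the optimal average reward $J^*$, and determines $Q^*$ up to a constant. We fix any reference pair $i_f$ and normalize by $Q^*(i_f)=J^*$.

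### 2.2 Standard and Structural Updates

Fixing all state components except $\tau$ gives a *table* $y(\tau,a)$ of entries of $Q$. For each table, the matrix $T$ has the rows
$$y(\tau+1,a)-y(\tau,a),\tag{1}$$
$$y(\tau+1,a)-y(\tau+1,a-1)-y(\tau,a)+y(\tau,a-1).\tag{2}$$
Thus $TQ\ge0$ expresses monotonicity and superadditivity. All rows are positive on the table $\hat y(\tau,a)=(\tau+1)(a+1)$.

For a pair $i$ with sampled next state $\phi'$, put
$$d_k(i)=r(i)+(MQ_k)(\phi')-Q_k(i)-Q_k(i_f).$$
The structural update is
$$
\begin{aligned}
Q_{k+1}(i)&=Q_k(i)+\xi_k\{\omega_k(i)d_k(i)+[T^T\nu_k]_i\},\\
\nu_{k+1}&=\max\{\nu_k-\xi_kTQ_k,\,0\},
\end{aligned}\tag{3}
$$
where $\xi_k=1/(k+k_0)$, $k_0\ge1$ and $\nu_0\ge0$. Deleting the multipliers gives the standard update. We consider two sampling schemes.

1) *Synchronous*: Each pair receives an independent sample at each step, and $\omega_k(i)=1$.

2) *Online*: One $\epsilon$-greedy trajectory is observed, with uniform exploration and $\epsilon\in(0,1]$. The visited pair has weight $\omega_k(i)=(k+1)/n_k(i)$, where $n_k(i)$ counts its visits up to and including time $k$. All other weights are zero.

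Write $\mathcal H(Q)=FQ-Q-Q(i_f)\mathbf 1$. A *rest point* is a pair $(Q,\nu)$ with
$$\mathcal H(Q)+T^T\nu=0,\qquad \nu\ge0,\qquad TQ\ge0,\qquad \nu^TTQ=0.\tag{4}$$
These are the equilibria of the differential equation in [1, Appendix C].

**Remark 1** The online weights give each pair the asymptotic step size $1/n_k(i)$, a per-pair clock as in [2,5]. The update printed in [1] has a common clock, that is, weight one at the visited pair. Along one trajectory, this multiplies $\mathcal H$ by the visit frequencies, a factor absent from the analysis in [1]. A common clock can destabilize average-reward learning even without constraints [12]. We return to it in Proposition 6.

### 2.3 Problem of Interest

Let $J(\pi)$ be the average reward of a policy $\pi$, and let $J^0$ be that of never jamming. We call $J(\pi)-J^0$ the *damage* of $\pi$.

Suppose that $TQ^*>0$, so that the structural knowledge is correct. We ask how much damage (3) can forfeit, and whether another way of enforcing the constraints would be safe.

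## 3 MDP Construction and Structural Results

### 3.1 MDP Design

The instance has two positive parameters. We first choose $\delta$ small, and then $\theta$ small depending on $\delta$.

1) *Process*: In $\mathbb R^3$, take
$$A=\delta^{-1}(e_2e_1^T+e_3e_2^T),\quad C=e_1^T,\quad W=2e_1e_1^T,\quad V=2.$$
Then $\bar P=\operatorname{diag}(1,\delta^{-2},\delta^{-4})$ and $h(\bar P)-\bar P=e_1e_1^T$. Hence
$$c_1=1,\qquad c_2=1+\delta^{-2},\qquad c_j=1+\delta^{-2}+\delta^{-4}\quad(j\ge3).$$
All holding times $\tau\ge2$ are equivalent, so truncation at $L=2$ is exact.

2) *Energy*: Let $b_{\max}=p_{\max}=2$. The harvest is i.i.d. on $\{0,1,2\}$, with $\mathbb P(E=1)=\mathbb P(E=2)=\delta^4$.

3) *Channel*: Let $H=\sigma^2=1$, and let $G$ be i.i.d. Different laws for the two links are allowed by [1, Remark 2]. The loss probability is
$$\ell(G,a)=q+\theta g(G,a),\qquad q=\delta^3,\qquad g(G,0)=0,$$
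with the following values.

| $G$ | probability | $g(G,1)$ | $g(G,2)$ |
|---|---|---|---|
| $1$ (weak) | $1/2$ | $27\delta^5$ | $60\delta^5$ |
| $3$ (medium) | $1/2-\delta^4$ | $7\delta^4$ | $9\delta^4$ |
| $9$ (strong) | $\delta^4$ | $10\delta^4$ | $28$ |

The loss probability increases with the product $Ga$, so it comes from a non-decreasing $f$. Since $A$ is nilpotent, the process is detectable and stabilizable. Also $\|A\|=1/\delta\ge1$ and $\|A\|^2\max\ell<1$, which gives [1, Assumption 9].

Every state with $b=2$ and $\tau=0$ can be reached in two steps under every policy. Thus the MDP is unichain, and the synchronous standard update converges to $Q^*$ almost surely [2].

**Remark 2** The unstable scalar process $A=1/\delta$, $C=1$ gives the same truncated MDP, up to a constant reward, once its noise is scaled so that $h(\bar P)-\bar P=1$. We use the third-order process to show that truncation error plays no role.

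### 3.2 Structural Results

Let $a_{\rm ov}=\max\{b+E-2,0\}$ be the energy that would otherwise overflow. Define the *hoarding policy*
$$\pi^\dagger(\phi)=\begin{cases}2,&(b,G)=(2,9)\text{ and }\tau\ge1,\\ a_{\rm ov},&\text{otherwise.}\end{cases}$$
For $b\in\{1,2\}$, let $t_b^T$ be the row (2) with $\tau=0$ and $a=1$ in the table $(b,E,G)=(b,2-b,1)$.

**Proposition 3** For sufficiently small $\delta$, and then sufficiently small $\theta$, the following hold.

(i) $TQ^*>0$.

(ii) There is a rest point $(Q^\dagger,\nu^\dagger)$ whose unique greedy policy is $\pi^\dagger$. The multipliers of $t_1$ and $t_2$ are positive, and every other row of $T$ is positive on $Q^\dagger$.

(iii) $J^*>J^0$ and $J(\pi^\dagger)-J^0\le2\delta\,(J^*-J^0)$.

**PROOF.** See Appendix A.

The mechanism is a feedback loop through the battery. In the weak channel, superadditivity requires the benefit of jamming to grow with $\tau$ at least as fast as the value of keeping the second unit of energy. This holds at the optimum, but only because an attacker with one unit spends it on the medium channel when $\tau=2$.

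If energy is overvalued, that spending stops and the constraint binds. Its multiplier then acts as a bonus for waiting at $\tau=0$ and an equal penalty for waiting at $\tau=1$. Since $\tau=0$ nearly always, a full battery appears to earn an income, which sustains the overvaluation.

## 4 Failure of the Structural Update

**Theorem 4** Consider the instance of Section 3.1 with $\delta$, and then $\theta$, sufficiently small.

(i) There is $\rho>0$ with the following property. Let $(Q_0,\nu_0)$ be within $\rho$ of $(Q^\dagger,\nu^\dagger)$, with $\nu_0$ supported on $t_1,t_2$. Under either sampling scheme,
$$\mathbb P(Q_k\to Q^\dagger)\to1\quad\text{as }k_0\to\infty,$$
uniformly over these initial conditions.

(ii) Under synchronous sampling, for every $k_0\ge1$ and every $(Q_0,\nu_0)$,
$$\mathbb P(Q_k\to Q^*)<1 .$$
More precisely, if this probability is positive, then so is $\mathbb P(Q_k\to Q^\dagger)$.

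Whenever $Q_k\to Q^\dagger$, the greedy policy is eventually $\pi^\dagger$, whose damage is at most $2\delta$ times the optimal damage.

**PROOF.** See Appendix B.

Thus the convergence theorem of [1, Section 5.2] cannot be restored by assuming strict feasibility. Nor can it be weakened to an almost sure guarantee of a fixed fraction of the optimal damage.

**Remark 5** The proof in [1, Appendix C] uses $(Q-Q^*)^T\mathcal H(Q)\le0$. In our instance, (4) gives
$$(Q^\dagger-Q^*)^T\mathcal H(Q^\dagger)=(\nu^\dagger)^TTQ^*>0.$$
The example uses the battery, so it does not decide convergence for the scheduling model of [5].

A nearby instance fails for a simpler reason, and this failure includes the common clock.

**Proposition 6** Replace $27$ by $26$ in Section 3.1. Then $Q^*$ is not superadditive, contrary to [1, Lemma 16]. If the weights $\omega_k(i)$ are bounded, no sample path of (3) converges to a solution of the Bellman equation.

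**PROOF.** Step 2 of Appendix A is unchanged, except that the scaled value of the row $t_2$ tends to $26-53/2<0$. If $Q_k$ converged to $Q^*$ plus a constant, the multiplier of $t_2$ would tend to infinity, while $d_k$ stayed bounded. Let $\hat Q$ equal $\hat y$ on every table. Since $T\hat Q>0$, we would have $\hat Q^T(Q_{k+1}-Q_k)/\xi_k\to\infty$. As $\sum_k\xi_k=\infty$, this contradicts convergence. ∎

**Remark 7** The instance is a worst case with widely separated scales. The factor $2\delta$ concerns the damage, which is small compared with $J^0$. We do not quantify the failure probability in Theorem 4(ii).

## 5 General Corrections

We now ask whether a different weighting, norm or nonlinear rule avoids false fixed points. Consider any finite MDP whose states are partitioned into blocks. The entries of $Q$ belonging to a block form its table.

**Definition 8** A *prior* for a block is a nonempty open set $\mathcal C$ of tables that is invariant under adding constants. A *correction* is any map $R$ on tables such that $R(y)=y$ on $\mathcal C$ and $R(y+c\mathbf 1)=R(y)+c\mathbf 1$ for all $y$ and $c$. A *corrected solution* is a solution of
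$$Q+J\mathbf 1=R(FQ),\tag{5}$$
where each block uses its own correction.

No continuity is assumed. An unconstrained block has the whole space as its prior and the identity as its correction.

The structural update fits this definition. Replace $\mathcal H$ in (4) by $D\mathcal H$, for any positive diagonal matrix $D$. Then (4) states that $Q$ is the $D$-weighted least-squares projection of $FQ-Q(i_f)\mathbf 1$ onto $\{TQ\ge0\}$. This is (5) with $\mathcal C=\{y:Ty>0\}$ and $J=Q(i_f)$.

For a table $y$ and a state $s$ of its block, define the envelopes
$$
\begin{aligned}
\underline My(s)&=\sup\{Mx(s):x\in\mathcal C,\ x\le y\},\\
\overline My(s)&=\inf\{Mx(s):x\in\mathcal C,\ x\ge y\}.
\end{aligned}
$$
The decisive condition is
$$\underline My\le MR(y)\le\overline My\qquad\text{for every table }y.\tag{6}$$

**Theorem 9** (i) Suppose that every block's correction satisfies (6). In every unichain MDP whose optimal tables lie in their priors, every corrected solution has $J=J^*$ and equals $Q^*$ up to a constant.

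(ii) Suppose that a correction violates (6). Then there is an MDP, consisting of its block and two unconstrained states, such that all transition probabilities are positive, the optimal table lies in $\mathcal C$, and some corrected solution has only suboptimal greedy policies.

**PROOF.** See Appendix C.

Part (ii) adapts Gordon's device [9] of turning a max-norm expansion into two fixed points. Here one of the two must be the true Q-factor and must satisfy the prior. That requirement leads to the exact condition (6).

**Corollary 10** Consider tables with $L\ge1$ and at least two actions.

(i) The prior given by positivity of (1), and the prior given by positivity of both (1) and (2), have the same envelopes:
$$\underline My(\tau)=\max_a\min_{\tau'\ge\tau}y(\tau',a),\qquad \overline My(\tau)=\max_a\max_{\tau'\le\tau}y(\tau',a).$$
In particular, (6) forces $MR(y)=My$ for every monotone table $y$, however badly it violates superadditivity.

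(ii) For all positive weights, least-squares projection onto monotone tables satisfies (6). Projection onto monotone superadditive tables violates it.

**PROOF.** See Appendix D.

Deleting the rows (2) therefore removes all false rest points in every unichain MDP whose $Q^*$ is strictly monotone.

## 6 Conclusion

Correct structural knowledge can trap a learning harvest-and-jam attacker in a policy with an arbitrarily small fraction of the optimal damage. Among memoryless table-wise corrections, false fixed points are excluded for all finite unichain MDPs satisfying the prior exactly when the corrected values stay between two envelopes. Superadditivity does not widen the envelopes that monotonicity provides.

Two questions are not settled here. One is whether the primal-dual iteration with monotonicity rows alone always converges, since we only identify its rest points. The other is whether Theorem 4 has an analogue for online sampling with a common clock.

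## A Proof of Proposition 3

**Step 1: Reduction to linear equations.** Define
$$w_0=1+\delta+\delta^2,\qquad w_1=w_0+(1+\delta)\delta^{-2},\qquad w_2=w_1+\delta^{-4}.$$
These numbers satisfy $w_\tau=c_{\tau+1}+q(w_{\tau^+}-w_0)$. With $V^0(\phi)=qw_\tau$, it follows that
$$(r+PV^0)(\phi,a)-V^0(\phi)=\operatorname{Tr}\bar P+qw_0+\theta g(G,a)w_\tau.\tag{A.1}$$
Averaging under a stationary law gives $J^0=\operatorname{Tr}\bar P+qw_0$ and
$$J(\pi)-J^0=\theta\,\mathbb E_\pi[g(G,a)w_\tau].\tag{A.2}$$

Given a policy $\pi$ and $\psi=\lambda(t_1+t_2)$, consider
$$
\begin{aligned}
X(\phi,a)&=g(G,a)w_\tau+\psi(\phi,a)-j+(1-\ell)U(b',0)+\ell\,U(b',\tau^+),\\
U(b,\tau)&=\mathbb E\,X(\phi,\pi(\phi)),\qquad U(0,0)=0 .
\end{aligned}\tag{A.3}
$$
Here and below, $\mathbb E$ averages over $(E,G)$. After eliminating $X$, these are nine linear equations in $j$ and the eight free values of $U$.

Suppose that $\pi$ is greedy for $X$. Put $Q=V^0+\theta X+\text{const}$, with the constant chosen so that $Q(i_f)=J^0+\theta j$. By (A.1),
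$$\mathcal H(Q)+\theta\psi=0.\tag{A.4}$$

We first solve (A.3) at $\theta=0$, where $\ell=q$. All limits in Steps 2 and 3 are as $\delta\to0$. Write
$$u_b=U(b,0),\qquad Z_b=U(b,1)-U(b,0),\qquad Y_b=U(b,2)-U(b,1).$$
Then
$$X+j=gw_\tau+\psi+u_{b'}+qZ_{b'}+qY_{b'}\mathbb I\{\tau\ge1\}.\tag{A.5}$$
Let $\Delta g=g(G,a)-g(G,a-1)$, and let $b'(a)$ be the next battery level under $a$. Apart from the contribution of $\psi$, the row (2) of $X$ equals
$$
\begin{cases}
(1+\delta)\delta^{-2}\Delta g-\delta^3\big(Y_{b'(a-1)}-Y_{b'(a)}\big),&\tau=0,\\
\delta^{-4}\Delta g,&\tau=1.
\end{cases}\tag{A.6}
$$
We have $\Delta g=27\delta^5$ if $(G,a)=(1,1)$, and $\Delta g\ge33\delta^5$ otherwise.

Two actions can lead to the same $b'$ only if $b+E\ge3$, where $\psi=0$. By (A.5), the larger of two such actions is strictly better. To check greediness, it therefore suffices to compare actions with different $b'$.

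**Step 2: The optimal solution.** Take $\lambda=0$. The limit $\bar g$ of $gw_\tau$, listed over $a=0,1,2$, is as follows.

| | $\tau=0$ | $\tau=1$ | $\tau=2$ |
|---|---|---|---|
| $G=1$ | $(0,0,0)$ | $(0,0,0)$ | $(0,0,0)$ |
| $G=3$ | $(0,0,0)$ | $(0,0,0)$ | $(0,7,9)$ |
| $G=9$ | $(0,0,28)$ | $(0,0,\infty)$ | $(0,10,\infty)$ |

Let $u^*=(0,4,12)$, and let $\pi^*$ choose the largest feasible maximizer of $\bar g+u^*_{b'}$. No two entries of a cell differ by $4$, $8$ or $12$, so actions with different $b'$ never tie. This policy has three relevant properties.

- It chooses $2$ whenever $(b,G)=(2,9)$.
- In all other states with $\tau\le1$, it chooses $a_{\rm ov}$.
- If $\tau=2$, $E=0$ and $G\ne9$, it chooses $1$ at $(b,G)=(1,3)$ and $0$ elsewhere.

The remaining cases have probability $O(\delta^4)$ and bounded $gw_\tau$.

Use the unknowns $\bar j=j/\delta^4$, $u_1$, $u_2$, $\bar Z_b=Z_b/\delta^2$ and $Y_b$. For each $b$, divide the equation for $\tau=0$ by $\delta^4$. Divide the difference of the equations for $\tau=1$ and $\tau=0$ by $\delta^2$. Keep the difference for $\tau=2$ and $\tau=1$ unscaled. The coefficients converge to those of
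$$
\begin{gathered}
\bar j=u_1+u_2,\qquad \bar j=2(u_2-u_1),\qquad \bar j=28-u_2,\\
\bar Z=(0,0,28),\qquad Y=\big(0,\tfrac12(7-u_1),28\big).
\end{gathered}
$$
This system is nonsingular. Hence (A.3) is nonsingular for small $\delta$, and
$$u\to(0,4,12),\qquad j/\delta^4\to16,\qquad Y\to(0,\tfrac32,28).$$
By (A.5) and the absence of ties, $\pi^*$ is the unique greedy policy.

In (A.6), each row with $\tau=0$, divided by $\delta^3$, has lower limit at least $27-53/2=1/2$. The rows with $\tau=1$ are positive as well.

**Step 3: The false solution.** Take $\pi=\pi^\dagger$ and treat $\lambda$ as a tenth unknown. In the two tables supporting $\psi$, the actions $0$ and $1$ lead to $b'=2$ and $b'=1$, respectively. Also $t_b^T\psi=4\lambda$. Thus $t_1^TX=t_2^TX$ for every $\theta$, and we add the equation $t_2^TX=0$.

The policy $\pi^\dagger$ chooses $a=0$ in both tables. Consequently $\mathbb E\psi(\phi,\pi^\dagger(\phi))$ equals $p_b\lambda$, $-p_b\lambda$ and $0$ at $\tau=0,1,2$, where
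$$p_0=0,\qquad p_1=\tfrac12\delta^4,\qquad p_2=\tfrac12(1-2\delta^4).$$
Note also that $\mathbb Eg(G,a_{\rm ov})=O(\delta^8)$.

Use the unknowns $\bar j=j/\delta^3$, $\bar\lambda=\lambda/\delta^3$, $\bar u_b=\delta u_b$, $\bar Z_b=Z_b/\delta^2$ and $Y_b$. Divide the equations for $\tau=0$ and the added equation by $\delta^3$. Scale the two differences as in Step 2. The coefficients converge to those of
$$
\begin{gathered}
\bar j=\bar u_1+\bar u_2,\qquad \bar j=2(\bar u_2-\bar u_1),\qquad \bar j=\bar\lambda/2,\\
\bar Z=Y=(0,0,28),\qquad 27-(Y_2-Y_1)+4\bar\lambda=0 .
\end{gathered}
$$
This system is nonsingular too, and gives
$$\bar\lambda\to\tfrac14,\qquad \bar u\to(0,\tfrac1{32},\tfrac3{32}).$$

By (A.5), $\delta(X+j)=\delta gw_\tau+\bar u_{b'}+o(1)$. The first term tends to infinity if $(G,a)=(9,2)$ and $\tau\ge1$, and to zero otherwise. The limit of $\bar u$ is strictly increasing in the battery level. Hence $\pi^\dagger$ is the unique greedy policy.

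Now consider a row (2) other than $t_1,t_2$. The contribution of $\psi$ is at least $-2\lambda$. There are three cases in (A.6).

- If $\tau=1$, the row is at least $27\delta-2\lambda>0$.
- If $\tau=0$ and $(G,a)\ne(1,1)$, the row divided by $\delta^3$ has lower limit at least $33-28-\frac12>0$.
- If $\tau=0$ and $(G,a)=(1,1)$, then $\psi$ vanishes on the table, and the next battery levels are $(1,0)$ or $(2,2)$. The scaled row tends to $27$.

**Step 4: Damage and positive $\theta$.** At $\theta=0$, the stationary probabilities of $\tau=1$ and $\tau=2$ are $q(1-q)$ and $q^2$. Moreover, $(E,G)$ is independent of $(b,\tau)$. Therefore
$$\mathbb E_{\pi^\dagger}[gw_\tau]\le28\delta^4(qw_1+q^2w_2)+O(\delta^8)=(28+o(1))\delta^5,$$
whereas $\mathbb E_{\pi^*}[gw_\tau]=(16+o(1))\delta^4$ by Step 2. For small $\delta$, the ratio is strictly less than $2\delta$.

Fix such a $\delta$. Both linear systems are nonsingular at $\theta=0$, so their solutions are continuous in $\theta$. The stationary laws are continuous as well. All the strict inequalities above thus persist for small $\theta>0$.

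The rows (2) vanish on $V^0$, and the rows (1) are positive on $V^0$. For small $\theta$, the rows (1) are therefore positive on both Q-factors, while the rows (2) have the signs found for $X$. By (A.4), Step 2 yields $Q^*$. Step 3 yields a rest point with multiplier $\theta\lambda>0$ on each of $t_1,t_2$. Part (iii) follows from (A.2). ∎

## B Proof of Theorem 4

Call $t_1,t_2$ the *active* rows. Suppose that the other multipliers are zero and that $(Q_k,\nu_k)$ lies in a small neighborhood $\mathcal N$ of $(Q^\dagger,\nu^\dagger)$. By Proposition 3, the greedy policy is $\pi^\dagger$, the inactive multipliers remain zero, and the active ones are not truncated. Thus (3) is affine on $\mathcal N$.

**Step 1: The mean matrix is Hurwitz.** Let $x$ and $y_1,y_2$ be the deviations of $Q$ and of the active multipliers. Let $P^\dagger$ be the transition matrix on pairs when the next action follows $\pi^\dagger$. The mean dynamics are
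$$\dot x=(P^\dagger-I-\mathbf 1e_{i_f}^T)x+t_1y_1+t_2y_2,\qquad \dot y_b=-t_b^Tx.\tag{B.1}$$
Define
$$\mathcal Y_b(x)=\mathbb E\big[x(b,E,G,2,\pi^\dagger)-x(b,E,G,1,\pi^\dagger)\big],$$
where the action is the one that $\pi^\dagger$ selects in the indicated state. This action and the transition law agree at $\tau=1$ and $\tau=2$. Hence $\mathcal Y_b(P^\dagger x)=0$. Also $\mathcal Y_b(\mathbf 1)=0$ and $\mathcal Y_b(t_m)=p_b\mathbb I\{b=m\}$.

Put $z_b=t_b^Tx$ and $v=\ell(1,1)\mathcal Y_1(x)-\ell(1,0)\mathcal Y_2(x)$. Then $t_b^TP^\dagger x=v$ for both $b$, and we obtain the closed system
$$\dot z_b=v-z_b+4y_b,\qquad \dot y_b=-z_b,\qquad \dot v=-v+\ell(1,1)p_1y_1-\ell(1,0)p_2y_2 .$$
Its characteristic polynomial is
$$(s^2+s+4)(s^3+2s^2+5s+4+\kappa),\qquad \kappa=\ell(1,1)p_1-\ell(1,0)p_2.$$
The first factor comes from the differences $z_1-z_2$ and $y_1-y_2$. The second comes from the subspace on which they vanish. Since $|\kappa|<1$, we have $0<4+\kappa<2\cdot5$. All roots therefore have negative real parts by the Routh–Hurwitz criterion.

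Take an eigenvector of (B.1). If its image $(z,y,v)$ is nonzero, its eigenvalue is one of these roots. Otherwise $y=0$, and $x$ is an eigenvector of $P^\dagger-I-\mathbf 1e_{i_f}^T$. This matrix maps $\mathbf 1$ to $-\mathbf 1$ and acts as $P^\dagger-I$ modulo constants. Since $P^\dagger$ is stochastic and unichain, these eigenvalues also have negative real parts.

**Step 2: Local convergence.** We use the following instance of the perturbed-state method [13].

**Lemma 11** Let $B$ be Hurwitz, and let $(B_k,\beta_k)$ be a bounded sequence with Cesàro limit $(B,0)$. Consider
$$\zeta_{k+1}=\zeta_k+\xi_k(B_k\zeta_k+\beta_k).$$
For each $\rho_1>0$ there is $\rho>0$, depending only on $B$ and $\rho_1$, such that the following holds for all sufficiently large $k_0$. If $\|\zeta_0\|\le\rho$, then $\sup_k\|\zeta_k\|\le\rho_1$ and $\zeta_k\to0$.

**PROOF.** Use a Lyapunov norm in which $\|I+\xi B\|\le1-2c\xi$ for some $c>0$ and all small $\xi$. Put
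$$S_k=\sum_{n<k}(B_n-B),\qquad s_k=\sum_{n<k}\beta_n,\qquad \eta_k=\xi_k(1+\|S_k\|+\|s_k\|).$$
Then $\eta_k\to0$, and $\sup_k\eta_k\to0$ as $k_0\to\infty$.

Let $\tilde\zeta_k=\zeta_k-\xi_k(S_k\zeta_k+s_k)$, so that $\|\tilde\zeta_k-\zeta_k\|\le\eta_k(1+\|\zeta_k\|)$. Since $\xi_k-\xi_{k+1}=\xi_k\xi_{k+1}$,
$$\tilde\zeta_{k+1}-\tilde\zeta_k=\xi_kB\zeta_k+\xi_k\xi_{k+1}(S_{k+1}\zeta_k+s_{k+1})-\xi_{k+1}S_{k+1}(\zeta_{k+1}-\zeta_k).$$
For large $k_0$ and a constant $K$ independent of $k_0$, this gives
$$
\begin{aligned}
\|\tilde\zeta_{k+1}\|&\le(1-2c\xi_k)\|\tilde\zeta_k\|+K\xi_k\eta_k(1+\|\tilde\zeta_k\|)\\
&\le(1-c\xi_k)\|\tilde\zeta_k\|+K\xi_k\eta_k .
\end{aligned}
$$
Hence $\|\tilde\zeta_k\|\le\max\{\|\zeta_0\|,(K/c)\sup_n\eta_n\}$ and $\tilde\zeta_k\to0$. Both claims follow. ∎

Extend the affine recursion on $\mathcal N$ to the whole space. Under synchronous sampling, its coefficients are bounded and i.i.d. Their means are the matrix of (B.1) and, by (4), zero.

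Under online sampling, drive the extended recursion by the $\epsilon$-greedy version of the fixed policy $\pi^\dagger$, using the same random numbers as the algorithm. This chain on pairs is irreducible; let $\mu$ be its stationary law. Almost surely $(k+1)/n_k(i)\to1/\mu(i)$ for every $i$. By the ergodic theorem, the coefficients are almost surely bounded and have the same Cesàro limits as before.

In both cases the coefficient sequence does not depend on $k_0$ or on $(Q_0,\nu_0)$. By Lemma 11, once $k_0$ exceeds an almost surely finite threshold, the extended recursion stays in $\mathcal N$ and converges to $(Q^\dagger,\nu^\dagger)$. It then coincides with (3). This proves (i).

**Step 3: Reaching the attractor from $Q^*$.** Assume synchronous sampling. Let $Q^0$ be $V^0$ plus the constant that makes $Q^0(i_f)=J^0$. At $\theta=0$ and $Q_k=Q^0$, (A.1) shows that
$$d_k(i)=q\,(w_{\tau^+}-w_0)\,\big(\mathbb I\{\text{sampled packet is lost}\}-q\big).$$
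This is positive after a loss and negative otherwise.

By continuity, there are $c,\rho_0>0$, independent of $\theta$, with the following property. Suppose that $\theta$, $\|Q_k-Q^0\|$ and $\|\nu_k\|$ are at most $\rho_0$. By prescribing the samples, we can make each coordinate of $(Q_{k+1}-Q_k)/\xi_k$ at least $c$ or at most $-c$, as we choose. Each such prescription has positive probability.

Take $\theta\le\rho_0$ so small that $\|Q^*-Q^0\|$, $\|Q^\dagger-Q^0\|$ and $\|\nu^\dagger\|$ are at most $\rho_0/4$. Let $\mathcal B$ be a closed ball around $Q^*$, of radius at most $\rho_0/4$, on which $TQ>0$.

Suppose that $Q_k\in\mathcal B$ and $\nu_k=0$. Define a path $\bar Q$ on $[0,2S]$ in two stages. On $[0,S]$ it moves linearly from $Q_k$ to $Q^\dagger$. On $[S,2S]$ it equals
$$\bar Q(s)=Q^\dagger-\tfrac14\chi(s)T^T\nu^\dagger,$$
where $\chi$ is the tent function supported on $[S,2S]$ with integral one.

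For large $S$, independent of $k$ and $Q_k$, the path stays within $\rho_0/2$ of $Q^0$, and each coordinate has speed less than $c$. The inactive rows are bounded below by a positive constant along it. The active rows are nonnegative in the first stage. In the second stage they equal $-\chi(s)$ times their multipliers in $\nu^\dagger$, because $t_1,t_2$ are orthogonal and have squared length four.

Put $s_n=\sum_{m=k}^{n-1}\xi_m$. At each step $n\ge k$, prescribe a loss at pair $i$ if $Q_n(i)\le\bar Q(s_n)(i)$, and a delivery otherwise. Each tracking error then moves toward zero, possibly crossing it, by at most $O(\xi_k)$. Hence $Q_n-\bar Q(s_n)=O(\xi_k)$.

For large $k$, the inactive multipliers therefore stay zero. Since $\max\{\cdot,0\}$ is 1-Lipschitz, comparison with a Riemann sum gives
$$\nu_n=\nu^\dagger\int_0^{s_n}\chi(s)\,ds+O(\xi_k).$$
Inductively, these estimates keep the iterates in the region where the prescription works.

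At the last $n$ with $s_n\le2S$, the iterate is within $O(\xi_k)$ of $(Q^\dagger,\nu^\dagger)$. We have prescribed finitely many samples, so this event has positive probability. The later samples are independent of it, and part (i) applies with $k_0+n$ in place of $k_0$. Thus, for all large $k$, the iterates converge to $Q^\dagger$ with positive probability from every $Q_k\in\mathcal B$ with $\nu_k=0$.

Finally, on the event $Q_k\to Q^*$, every entry of $TQ_k$ is eventually bounded below by a positive constant. Since $\sum_k\xi_k=\infty$, eventually $\nu_k=0$ and $Q_k\in\mathcal B$. If that event has positive probability, then so does $\{Q_k\in\mathcal B,\ \nu_k=0\}$ for all large $k$. Hence $\mathbb P(Q_k\to Q^\dagger)>0$, which proves (ii). ∎

## C Proof of Theorem 9

(i) Let $(Q,J)$ solve (5). Put $u=MQ-MQ^*$ and $y=FQ-J^*\mathbf 1=Q^*+Pu$. Then
$$MR(y)=MQ^*+u+(J-J^*)\mathbf 1 .$$
Let $u_-$ and $u_+$ be the minimum and maximum of $u$. The vectors $Q^*+u_-\mathbf 1$ and $Q^*+u_+\mathbf 1$ satisfy the priors and enclose $y$. By (6),
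$$u_-\le u(s)+J-J^*\le u_+\qquad\text{for every }s.$$
Evaluating at a minimizer and at a maximizer gives $J=J^*$.

Let $u(s)=u_+$, and suppose that $(Pu)(s,a)<u_+$ for every action $a$. Lower the entries of $Q^*+u_+\mathbf 1$ at state $s$ slightly. As the prior is open, the resulting table $x$ lies in $\mathcal C$ and still dominates $y$. But $Mx(s)<MR(y)(s)$, contradicting (6). So some action at $s$ keeps the next state in $\{u=u_+\}$.

Raising the entries of $Q^*+u_-\mathbf 1$ in the same way shows that each state in $\{u=u_-\}$ has an action that keeps the next state in that set. If $u_-<u_+$, some stationary policy has two disjoint closed sets, contradicting the unichain assumption. Thus $u$ is constant. Then $y$ satisfies the priors, and $Q=R(y)=y$ equals $Q^*$ plus a constant.

(ii) Suppose first that $MR(y)(s)>\overline My(s)$. Choose $x\in\mathcal C$ with $x\ge y$ and
$$\Delta=MR(y)(s)-Mx(s)>0.$$
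Choose $K\ge2$ with $x-y\le K\mathbf 1$. Add an unconstrained state $o$ with one action and an unconstrained state $o'$ with two. Extend the tables by
$$x(o)=0,\quad y(o)=-K,\quad x(o',\cdot)=(0,1),\quad y(o',\cdot)=(0,-1).$$

Put $Q=R(y)$, $u=MQ-Mx$ and $J=\Delta/2$. Then $u(s)=\Delta$ and $u(o)=-K$. Every entry of $y-x+J\mathbf 1$ lies strictly between these two numbers. Hence there is a transition matrix $P$ with positive entries such that
$$Pu=y-x+J\mathbf 1 .$$
Set $r=x-PMx$. Then $Fx=x$, so $x$ is an optimal Q-factor and $J^*=0$. On the other hand, $FQ=x+Pu=y+J\mathbf 1$. Thus $R(FQ)=Q+J\mathbf 1$, and $Q$ is a corrected solution.

Every greedy policy $\pi$ of $Q$ takes the first action at $o'$. Its stationary law $\mu$ is positive, so
$$J(\pi)=\sum_{s'}\mu(s')\big[x(s',\pi(s'))-Mx(s')\big]\le-\mu(o')<J^*.$$

If instead $MR(y)(s)<\underline My(s)$, choose $x\in\mathcal C$ with $x\le y$ and $\Delta<0$. Take $K\ge2$ with $y-x\le K\mathbf 1$, and use $y(o)=K$ and $y(o',\cdot)=(2,1)$. With $J=\Delta/2$, every entry of $y-x+J\mathbf 1$ lies in $(\Delta,K)$. The rest of the argument is identical. ∎

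## D Proof of Corollary 10

(i) The envelopes do not change if the strict inequalities defining the prior are made weak. Indeed, a weakly feasible table can be approximated by strictly feasible ones from either side, by adding a small positive multiple of $\hat y$ and a small constant.

Fix $\tau$, and denote the claimed lower and upper values by $m_-$ and $m_+$. Every monotone $x\ge y$ has $Mx(\tau)\ge m_+$, and every monotone $x\le y$ has $Mx(\tau)\le m_-$. Let $a_0$ attain the maximum defining $m_-$. For large $K$, the two bounds are attained by
$$
\begin{aligned}
x_+(\tau',a)&=m_++K\,\mathbb I\{\tau'>\tau\},\\
x_-(\tau',a)&=m_--K\,\mathbb I\{\tau'<\tau\}-K\,\mathbb I\{a\ne a_0\}.
\end{aligned}
$$
Both tables are monotone, and every row (2) vanishes on them. This proves the formulas for both priors. For monotone $y$, both formulas reduce to $My(\tau)$.

(ii) Projection onto monotone tables is isotonic regression in each column. Write $\operatorname{av}[i,j]$ for the weighted average of the column over $i,\dots,j$. The classical formula for the fitted value at $\tau$ is
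$$\max_{i\le\tau}\min_{j\ge\tau}\operatorname{av}[i,j]=\min_{j\ge\tau}\max_{i\le\tau}\operatorname{av}[i,j].$$
Taking $i=\tau$ on the left and $j=\tau$ on the right places this value between $\min_{\tau'\ge\tau}y(\tau',a)$ and $\max_{\tau'\le\tau}y(\tau',a)$. Maximizing over $a$ gives (6).

For the other projection, let $D$ be the weight matrix and let $t^T$ be the row (2) with $\tau=0$, $a=1$. Define
$$x(\tau,a)=\hat y(\tau,a)-\mathbb I\{\tau\ge1,\ a\ge1\}-2a .$$
Then $t^Tx=0$, all other rows are positive on $x$, and $x(0,a)=1-a$.

For small $\eta>0$, the table $y=x-\eta D^{-1}t$ is monotone. Its projection onto the half-space $\{z:t^Tz\ge0\}$ is $x$. Since $x$ satisfies every other constraint, $R(y)=x$. However,
$$\overline My(0)=My(0)=y(0,0)<1=MR(y)(0),$$
so (6) fails. ∎
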